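# The Trade-off between Time and Accuracy in Lipschitz Analysis of Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy to which the Lipschitz constant of a network with one hidden layer can be estimated in a given time is studied under the randomized Exponential Time Hypothesis. For general position ReLU networks with $m$ hidden neurons, and for every $t\le m$, a sampling algorithm is presented which achieves approximation ratio $O(m/t)$ in time $2^{O(t)}$, up to a polynomial factor. Over polytopes, this is proved optimal throughout the range from polynomial time to exhaustive search. Over the unit cube, the best ratio achievable in polynomial time is shown to be $\Theta(m/\log m)$. For the global Lipschitz constant, it is $m/(\log m)^{\Theta(1)}$. The lower bounds hold for every $\ell_p$ norm, for smooth activations as well as ReLU, and for statistical as well as validated methods. The proofs do not use the PCP theorem.

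**Keywords:** neural network, robustness, Lipschitz constant, hardness of approximation, Exponential Time Hypothesis

**MSC classes:** 68Q17, 68W25, 68T07

## 1 Introduction

An upper bound on the Lipschitz constant of a network certifies that small perturbations of the input cannot change the output by much. The certified radius is inversely proportional to the bound, so the bound is useful only if it is close to the true constant.

Zhou, Shaikh, Li, and Farjudian [25] divide the methods of Lipschitz analysis into those that scale and those that are validated. Their own validated algorithm converges to the true constant for general position ReLU networks and for differentiable networks, but each of its bisections has a cost exponential in the input dimension. This leaves a quantitative question: *how much accuracy can be guaranteed in a given amount of time?*

With two hidden layers, no multiplicative guarantee is possible in polynomial time unless P = NP (see [14, 19]). The remaining case is that of one hidden layer, say with $m$ ReLU neurons. Here there is a naive estimate. The gradient jumps across at most $m$ hyperplanes, and each jump has norm at most twice the Lipschitz constant. Hence, the norm of one gradient plus the norms of all the jumps is an upper bound which is correct to within a factor $2m+1$.

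We prove that **running time $T$ improves on the naive estimate by a factor $\Theta(\log T)$**, for general position networks over polytopes. The table summarizes the results. Polynomial factors in running times are omitted, and $\delta, C>0$ are constants.

| Input domain | Achievable | Impossible under ETH |
|---|---|---|
| polytope | ratio $m/t$ in time $2^{O(t)}$ | ratio $m/t$ in time $2^{\delta t}$, for $\log m\ll t\le m/2$ |
| unit cube | ratio $O(m/\log m)$ in polynomial time | ratio $o(m/\log m)$ in polynomial time |
| $\mathbb R^n$ | ratio $O(m/\log m)$ in polynomial time | ratio $m/(\log m)^C$ in polynomial time |

### 1.1 Related work

Virmaux and Scaman [24] proved that exact computation of the Lipschitz constant is NP-hard for one hidden layer. Jordan and Dimakis [19] introduced general position networks, and derived almost linear inapproximability for deeper networks from that of independent set. Froese et al. [14] proved that the exact problem for one hidden layer is W[1]-hard in the input dimension, and this was extended to convex networks in [9, 10]. None of these results determines the approximability for one hidden layer.

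Our lower bounds pass through the problem of satisfying as many as possible of $m$ linear equations. For this problem, Halldórsson [17] obtained the ratio $O(m/\log m)$, and Feige and Reichman [13] proved hardness within $m^{1-\varepsilon}$. Over finite fields, Bitansky et al. [4] proved an exponential lower bound for one constant ratio. Halldórsson's algorithm optimizes over small groups of equations separately. It does not apply to networks, as neurons can cancel, and a subnetwork may have a far larger Lipschitz constant than the whole network.

For independent set, ratio $r$ requires time $2^{m^{1-\varepsilon}/r^{1+\varepsilon}}$ [6]. The bounds in our table, however, are *false* for independent set [1, 12]. They cannot be inherited from that problem, and we construct the gaps directly.

Several of our tools are known. The analysis of the algorithm is a weighted form of the sampling lemma of Clarkson [8] and Gärtner and Welzl [15]. The reductions use fingerprinting modulo primes [20], lossless expanders [5], and random sampling of tests in the manner of [2]. Marx [22] used hashing to create gaps without PCPs. Section 5 starts from the rank-one encoding of Bhattiprolu et al. [3], and follows the outline of Dinur's gap amplification [11] with a different amplification step. Polynomial gaps for related problems on codes and lattices were obtained recently by algebraic methods; see [16] and the references therein.

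### 1.2 Contributions

**Algorithm:** We obtain ratio $O(m/t)$ in time $2^{O(t)}$ for general position ReLU networks, in any input dimension. A validated version takes time $2^{O(t\log(2m/t))}$ (Theorem 3.3).

**Local robustness analysis:** We prove that the exponent $\Theta(t)$ is optimal over polytopes (Theorem 4.2). Over the unit cube, which is the setting of [25], the polynomial-time threshold is $\Theta(m/\log m)$ (Theorem 4.5).

**Global robustness analysis:** We rule out the ratio $m/(\log m)^C$, even when the input dimension is polylogarithmic in $m$ (Theorem 5.2).

### 1.3 Structure of the paper

Section 2 fixes the notation and reduces the lower bounds to a statement about affine functions. The algorithm is presented in Section 3. The lower bounds for local and global analysis are proved in Sections 4 and 5, respectively. Section 6 discusses what remains open.

## 2 Preliminaries

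We write $[q]=\{1,\dots,q\}$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as the instance grows.

### 2.1 Networks and Lipschitz Constants

A network of width $m$ is a function

$$N(x)=\sum_{i=1}^m a_i\,\sigma(\hat z_i(x)),\qquad \hat z_i(x)=w_i\cdot x+b_i,$$

with rational parameters written in binary. The input domain $X$ is a polyhedron with non-empty interior, given by rational inequalities. It may be the whole space. We fix $p\in[1,\infty]$, rational or infinite, with conjugate $p'$, and define

$$L=L(N,X)=\sup_{x\ne y\in X}\frac{|N(x)-N(y)|}{\|x-y\|_p}.$$

An *estimator with ratio* $r$ is an algorithm which returns a number $\lambda$ such that $\lambda\le L\le r\lambda$ with probability at least $2/3$. It is *validated* if this enclosure always holds. The error probability can be reduced by taking the median of independent runs.

A ReLU network is in *general position* if, at every point, the neurons with $\hat z_i=0$ have linearly independent weight vectors. This is the definition of [19, 25] for one hidden layer, with empty intersections allowed. It holds for almost all parameters.

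**Definition 2.1.** An activation $\sigma$ is *admissible* if it is Lipschitz, it is not affine, and there are constants $\sigma_-,\sigma_+,C_\sigma$ such that $|\sigma'(s)-\sigma_\pm|\le C_\sigma/|s|$ for almost all $s$ with $\pm s\ge1$.

ReLU, leaky ReLU, tanh, the sigmoid, softplus, and GELU are admissible. In the lower bounds, $\sigma$ is any fixed admissible activation.

### 2.2 Complexity Hypothesis

By ETH we mean the randomized Exponential Time Hypothesis: for some $\varepsilon>0$, no bounded-error algorithm solves 3-SAT with $\nu$ variables in time $O(2^{\varepsilon\nu})$. We use two standard consequences.

**(H1)** For some $\delta_0>0$, no bounded-error algorithm solves Subset Sum, for $\nu$ positive integers of $O(\nu)$ bits, in time $O(2^{\delta_0\nu})$. This follows from the sparsification lemma [18] and the textbook reduction.

**(H2)** There is no constant $c$ such that, for every $k$, a bounded-error algorithm solves $k$-Clique on graphs with $q$ vertices in time $O(q^c)$ [7].

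We denote a Subset Sum instance by $(\tau_1,\dots,\tau_\nu;\tau)$, where $\tau$ is the target. We also use the fact that a finite optimum of a rational linear program has bit length polynomial in the size of the program [23, Chapter 10].

### 2.3 Hashing

The following is the usual random construction of a lossless expander.

**Lemma 2.2.** Let $d\ge 8$ be a constant and $|U|\le q^3$. Let $\varphi_1,\dots,\varphi_d:U\to[q]$ be independent uniformly random maps. With probability $1-O(1/q)$, every $S\subseteq U$ with $|S|\le\sqrt q$ satisfies

$$\frac1d\sum_{r=1}^d\bigl(|S|-|\varphi_r(S)|\bigr)\le\frac8d\,|S|.\tag{1}$$

*Proof.* Let $|S|=s$, and reveal the $ds$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $q^{-1/2}$. Hence, $8s$ repetitions occur with probability at most $\binom{ds}{8s}q^{-4s}\le d^{8s}q^{-4s}$. There are at most $q^{3s}$ sets of size $s$, and $\sum_{s\ge1}(d^8/q)^s=O(1/q)$. ∎

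### 2.4 Test Systems

**Definition 2.3.** A *test system* in the variables $(z,x)\in\mathbb R\times\mathbb R^n$ consists of the following rational data:

1. a space $\Omega$, which is either $[0,1]^{1+n}$ or $\mathbb R^{1+n}$;
2. a possibly empty list of equations $Ax=b$, such that $P=\{(z,x)\in\Omega: Ax=b\}$ is non-empty;
3. *tests* $\ell_i(z,x)=z+f_i(x)$ for $i\in[M]$, where $f_i$ is affine and $\|\nabla f_i\|_1\le2$.

The system is *rich* if at least $M/3$ tests vanish at some point $(0,x^*)\in P$ with $x^*\in\{0,1\}^n$. It is *$K$-poor* if at most $K$ tests vanish at each point of $P$.

**Lemma 2.4.** There are constants $c_1,c_2>0$, and a randomized polynomial-time map from test systems to pairs $(N,X)$ of width $m=2M$, such that:

1. if the system is rich, then $L\ge c_1M$;
2. if the system is $K$-poor, then $L\le c_2(K+1)$.

We have $X\subseteq\Omega$, with equality when there are no equations. For ReLU, the network is in general position w.h.p.

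*Proof.* For $I\subseteq[M]$, consider the minimum over $\Omega$ of

$$\max\Bigl\{\|Ax-b\|_\infty,\ \max_{i\in I}|\ell_i(z,x)|\Bigr\}.$$

This is the optimum of a linear program. Thus, we can compute $\eta>0$, of polynomial bit length and independent of $I$, such that the minimum is either $0$ or greater than $\eta$. By decreasing $\eta$, we may assume that every non-zero value of a test at a $0/1$ point has modulus greater than $\eta$. Define

$$X=\{(z,x)\in\Omega:\|Ax-b\|_\infty\le\eta\}.$$

This set has non-empty interior. If the system is $K$-poor, then at each point of $X$ at most $K$ tests have modulus at most $\eta$.

Let $\beta(s)=\sigma(s+1)-\sigma(s)$. Then $\beta$ is Lipschitz and $\beta'(s)=O(1/|s|)$ almost everywhere. If $\beta$ were constant, then $\sigma'$ would be periodic, hence equal to $\sigma_+$ almost everywhere, and $\sigma$ would be affine. So we may fix rationals $s_0<s_1$ with

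$$\theta=\frac{|\beta(s_1)-\beta(s_0)|}{s_1-s_0}>0.$$

Choose an integer $\Lambda\ge\max\{s_1-s_0,\,3/\eta\}$, of polynomial bit length, such that $|\beta'(s)|\le\theta/(12M)$ for almost all $s$ with $|s|\ge\Lambda\eta-|s_0|-|s_1|$. Define

$$N=\frac1\Lambda\sum_{i=1}^M\beta(\Lambda\ell_i+s_0).$$

Assume that the system is $K$-poor. Along a segment of $X$ traversed at unit speed in $\|\cdot\|_p$, each test changes at rate at most $3$. Hence, $N$ changes at rate at most $3K\operatorname{Lip}(\beta)+\theta/4$.

Assume that the system is rich. Start at $(0,x^*)$ and increase $z$ to $(s_1-s_0)/\Lambda$, which keeps the point in $X$. Each test vanishing at $(0,x^*)$ contributes $\theta$ to the difference quotient, all with the same sign. The other tests contribute at most $\theta/12$ in total. Hence, $L\ge\theta M/4$.

For ReLU, take $s_0=-1$ and $s_1=0$, and replace $\Lambda\ell_i$ by $\Lambda\ell_i+\xi_i$. Here, the $\xi_i$ are independent and uniform on a grid of $4^M$ points in $[0,1/2]$. Tests of modulus greater than $\eta$ now contribute nothing, and vanishing tests contribute $1-\xi_i\ge1/2$. Thus, both claims still hold.

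The two neurons of a test have disjoint zero sets, so at most $3^M$ families of neurons can have a common zero. For a family with dependent weight vectors, a common zero imposes a non-trivial affine equation on $\xi$. Therefore, general position fails with probability at most $(3/4)^M$. ∎

**Remark 2.5.** In each construction below, a positive instance provides a point $(0,x^*)$ at which the tests vanish independently, each with probability at least $1/2$. By Hoeffding's inequality, the system is then rich with probability at least $1-e^{-M/18}$.

## 3 A Sampling Algorithm

In this section, $N$ is a general position ReLU network. We guess the signs of $t$ random neurons in an optimal linear region, and compute a point with those signs. On average, either the gradient at this point is close to the optimal one, or many sampled neurons switch at the point. In both cases, we obtain a good lower bound on $L$.

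Let $u_i=a_iw_i$. For $s\in\{\pm1\}^m$, define

$$C_s=\{x: s_i\hat z_i(x)>0\text{ for all }i\},\qquad g(s)=\sum_{i:\,s_i=1}u_i.$$

We call $s$ *realized* if $C_s$ meets the interior of $X$. Then $L$ is the maximum of $\|g(s)\|_{p'}$ over the realized $s$.

By the bound on optima of linear programs, there is $\eta'>0$ of polynomial bit length such that every realized $C_s$ has a point with slack at least $\eta'$ in each inequality of $X$. Tightening these inequalities by $\eta'$, we obtain a polyhedron $X'$ which lies in the interior of $X$ and meets every realized $C_s$. We use the following notation:

- $T(x)=\{i:\hat z_i(x)=0\}$, and $\operatorname{sg}(x)$ is the vector of signs of the $\hat z_i(x)$, with zero counted as negative.
- For $J\subseteq[m]$, we let $\mu(J)=\max_{\epsilon\in\{\pm1\}^J}\bigl\|\sum_{i\in J}\epsilon_iu_i\bigr\|_{p'}$.
- For $R\subseteq[m]$ and signs $s$ on $R$, we let $x(R,s)$ be the point of least Euclidean norm in $\{x\in X': s_i\hat z_i(x)\ge0\text{ for all }i\in R\}$, if this set is non-empty. It can be computed exactly in polynomial time [21].

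> **Algorithm 1.** Input: $N$, $X$, and $t\in[m]$.
>
> 1. Draw $i_1,\dots,i_t$ independently and uniformly from $[m]$. Let $I'=\{i_1,\dots,i_{t-1}\}$ and $I=I'\cup\{i_t\}$.
> 2. For $R\in\{I',I\}$, and each $s\in\{\pm1\}^R$ for which $x=x(R,s)$ exists, record:
>    - (a) $\|g(\operatorname{sg}(x))\|_{p'}$;
>    - (b) $\mu(T(x)\cap R)/2$;
>    - (c) $\mu(J)/2$ for each block $J$, where $T(x)$ is split in increasing order into at most $\lceil m/t\rceil$ blocks of size at most $t$.
> 3. Return the largest recorded number $\lambda$.

**Lemma 3.1 (Soundness).** Algorithm 1 always returns $\lambda\le L$.

*Proof.* Let $x\in X'$. By general position, every sign vector which agrees with $\operatorname{sg}(x)$ outside $T(x)$ is realized near $x$. This accounts for (a). For $J\subseteq T(x)$, the vector $\sum_{i\in J}\epsilon_iu_i$ is the difference of two realized gradients, with signs $\epsilon$ and $-\epsilon$ on $J$. Hence, $\mu(J)\le2L$. ∎

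**Lemma 3.2 (Accuracy).** We have $L\le(7m/t)\,\mathbb E\lambda$.

*Proof.* Fix a realized $s$ and a vector $y$ with $\|y\|_p=1$ and $g(s)\cdot y=L$. Let $\alpha_i=|u_i\cdot y|$ and $\alpha(J)=\sum_{i\in J}\alpha_i$. Note that $\alpha(J)\le\mu(J)$.

The points $x'=x(I',s)$ and $x=x(I,s)$ exist and are visited by the algorithm. Let $V=\{i:s_i\hat z_i(x')<0\}$. The vectors $s$ and $\operatorname{sg}(x')$ differ only on $V\cup T(x')$. Using (a) and (c), we obtain

$$L\le\lambda+2\lceil m/t\rceil\lambda+\alpha(V)\le\frac{5m}t\lambda+\alpha(V).\tag{2}$$

Call a position $j\in[t]$ *essential* if the point $x(\{i_k:k\ne j\},s)$ violates the constraint of $i_j$. Essential positions carry distinct indices. Their constraints are also tight at $x$, because deleting a slack constraint does not change the minimizer of a strictly convex program. Hence, by (b),

$$\sum_{j\text{ essential}}\alpha_{i_j}\le\alpha(T(x)\cap I)\le2\lambda.$$

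Position $t$ is essential exactly when $i_t\in V$, and $i_t$ is independent of $V$. By symmetry among the positions,

$$\mathbb E\,\alpha(V)=m\,\mathbb E\bigl[\alpha_{i_t}\mathbf 1_{t\text{ essential}}\bigr]=\frac mt\,\mathbb E\sum_{j\text{ essential}}\alpha_{i_j}\le\frac{2m}t\,\mathbb E\lambda.$$

The claim follows by taking expectations in (2). ∎

**Theorem 3.3.** For general position ReLU networks and every $t\in[m]$, there are:

1. an estimator with ratio $8m/t$, error probability at most $e^{-m}$, and running time $4^t$;
2. a validated estimator with ratio $7m/t$ and running time $(4em/t)^t$.

The running times are stated up to a factor polynomial in the input size.

*Proof.* One run of Algorithm 1 takes time $4^t$, up to a polynomial factor. By Lemmas 3.1 and 3.2, it returns $\lambda\ge tL/(8m)$ with probability at least $t/(7m)-t/(8m)\ge 1/(56m)$. For the first claim, take the maximum of $56m^2$ runs.

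For the second, perform Step 2 for all $R$ with $|R|\le t$. There are at most $(em/t)^t$ such sets, and the result is at least every possible value of $\lambda$. ∎

**Remark 3.4.** For $p\notin\{1,\infty\}$, the norms have to be rounded down, which costs at most a factor $2$ in the ratios. Taking $t=\lceil\log m\rceil$ gives ratio $O(m/\log m)$ in polynomial time. For any $t\le m/2$, ratio $m/t$ is obtained in time $2^{O(t)}$: use the parameter $16t$ if $16t\le m$, and enumerate all sign vectors otherwise.

## 4 Local Robustness Analysis

Each lower bound is proved in two steps. We first construct a linear system which has a sparse solution for positive instances, and only solutions of large support for negative instances. We then use tests which ask whether a random set of variables is zero.

### 4.1 Polytopes

The dynamic program for Subset Sum is a flow problem on an exponentially large graph. We reduce this graph modulo small primes and products of two primes, and require the resulting flows to be consistent.

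Fix an instance $(\tau_1,\dots,\tau_\nu;\tau)$, an integer $B=O(\nu)$ with $\tau+\sum_j\tau_j<2^B$, and an integer $G\ge2$. Let $\mathcal P$ be the set of the first $2G^2B$ primes.

For a modulus $Q$, consider the graph with vertices $(j,u)$, where $0\le j\le\nu$ and $u\in\mathbb Z/Q$. For $j<\nu$ and $e\in\{0,1\}$, it has an edge $(j,u,e)$ from $(j,u)$ to $(j+1,u+e\tau_{j+1})$. For each $Q$ which is a prime of $\mathcal P$, or a product of two distinct such primes, we introduce edge variables $x_Q(j,u,e)$. The equations state that:

- $x_Q$ is a unit flow from $(0,0)$ to $(\nu,\tau)$;
- for distinct $\pi,\pi'\in\mathcal P$, the value $x_\pi(j,u,e)$ is the sum of $x_{\pi\pi'}(j,u',e)$ over all $u'\equiv u\pmod\pi$.

The system has size polynomial in $\nu$ and $G$. We call the $x_\pi(j,u,e)$ the *prime variables*, and set $v=\nu|\mathcal P|$.

**Lemma 4.1.** For a positive instance, the system has a $0/1$ solution with exactly $v$ non-zero prime variables. For a negative instance, there is a family $\mathcal W$ of at most $4^G$ sets of prime variables, each of size at least $G|\mathcal P|/2$, such that every non-negative solution is positive on all the variables of some $W\in\mathcal W$.

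*Proof.* For a positive instance, send every flow along the path given by one fixed solution.

Consider a negative instance and a non-negative solution $x$. We construct sets $U_0=\{0\},U_1,\dots$, where $U_j$ consists of subset sums of $\tau_1,\dots,\tau_j$. Call a prime *$j$-good* if reduction modulo that prime is injective on $U_i\cup\{\tau\}$ for each $i\le j$. We maintain the following invariant, which holds for $j=0$:

$(*)$ For distinct $j$-good primes $\pi,\pi'$, the vertices of level $j$ which carry positive flow in $x_{\pi\pi'}$ are exactly the residues of $U_j$.

Assume that $\sum_{i\le j}|U_i|\le G$. At most $\sum_{i\le j}|U_i|^2\le G^2$ non-zero differences are involved in the definition of $j$-good, and each has fewer than $B$ prime divisors. Hence, at least half of the primes are $j$-good.

If $j=\nu$, then by $(*)$ an element of $U_\nu$ is congruent to $\tau$ modulo a good prime, and is therefore equal to $\tau$. This is impossible for a negative instance. So $j<\nu$.

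By $(*)$ and injectivity, for $u\in U_j$ and distinct $j$-good primes we have

$$x_\pi(j,u,e)=x_{\pi\pi'}(j,u,e)=x_{\pi'}(j,u,e).$$

Thus, the set $E_j=\{(u,e)\in U_j\times\{0,1\}:x_\pi(j,u,e)>0\}$ is the same for all $j$-good $\pi$. Define

$$U_{j+1}=\{u+e\tau_{j+1}:(u,e)\in E_j\}.$$

Non-negative flows cannot cancel, so $(*)$ holds for $j+1$.

The construction therefore reaches a first index $J$ with $\sum_{i\le J}|U_i|>G$. As $|E_j|\ge|U_{j+1}|$, we have $\sum_{j<J}|E_j|\ge G$. Let $W$ consist of the variables $x_\pi(j,u,e)$ with $j<J$, $(u,e)\in E_j$, and $\pi$ a $(J-1)$-good prime. These variables are distinct and positive, and $|W|\ge G|\mathcal P|/2$.

It remains to count the possible sets $W$. For $j=0,\dots,J-1$, and for each $u\in U_j$ in increasing order, write down the non-empty set $\{e:(u,e)\in E_j\}$. This gives a word of length at most $G$ over three letters, which determines $W$. There are at most $4^G$ such words. ∎

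The count of the family $\mathcal W$ is what makes the next bound tight. It allows the number of vanishing tests to be linear in $\nu$, although the system is much larger.

**Theorem 4.2 (Time–accuracy trade-off).** Assume ETH. There is $\delta>0$ with the following property. Let $t:\mathbb N\to\mathbb N$ be computable in polynomial time, and satisfy

$$t(m)\le m/2,\qquad t(m+1)\le t(m)+1,\qquad t(m)/\log m\to\infty.$$

Then no estimator over polytopes has ratio $m/t(m)$ and running time $2^{\delta t(m)}$ times a polynomial in the input size. For ReLU, this holds even for general position networks.

*Proof.* Let $C=\lceil40c_2/c_1\rceil$. Given a Subset Sum instance with $\nu$ large, take the least even $m=2M$ with $t(m)\ge C\nu$. Then $t(m)\le C\nu+2$, and so $m=2^{o(\nu)}$.

Construct the system above with $G=\lceil8\nu\ln M\rceil$, and let $n$ be its number of variables. If it has no solution in $[0,1]^n$, reject. Otherwise, take these equations, the space $\Omega=[0,1]^{1+n}$, and the tests

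$$\ell_i(z,x)=z+\frac1n\sum_{k\in S_i}x_k,\qquad i\in[M],$$

where $S_i$ contains each prime variable independently with probability $1/(2v)$.

For a positive instance, each $S_i$ avoids the support of the sparse solution with probability at least $1/2$. Hence, the test system is rich w.h.p.

For a negative instance, suppose that $16\nu$ tests vanish at one point of $P$. Their sets $S_i$ then avoid a common $W\in\mathcal W$. A given $S_i$ avoids a given $W$ with probability at most $e^{-|W|/(2v)}\le e^{-G/(4\nu)}$. Thus, the event has probability at most

$$4^G M^{16\nu}e^{-4G}\le(4/e^2)^G,$$

and the test system is $16\nu$-poor w.h.p.

Apply Lemma 2.4 and run the estimator. For positive instances it returns $\lambda\ge c_1t(m)/2\ge20c_2\nu$. For negative instances it returns $\lambda\le17c_2\nu$. The pair $(N,X)$ has size $2^{o(\nu)}$, so Subset Sum is decided in time $2^{\delta C\nu+o(\nu)}$. With $\delta=\delta_0/(2C)$, this contradicts (H1). ∎

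For example, by Remark 3.4 and Theorem 4.2, the optimal running time for general position ReLU networks is $2^{\Theta(\sqrt m)}$ for ratio $\sqrt m$, and $2^{\Theta(m)}$ for every constant ratio $r\ge2$.

### 4.2 Hyperboxes

Over a cube, the equations cannot be placed in the input domain. We absorb them into the tests, at a cost proportional to the sparsity of the intended solution. We therefore need a system for which this sparsity is constant.

**Lemma 4.3.** Fix $k\ge2$. There is a constant $v=v(k)$, and a randomized algorithm which maps a graph on $[q]$ to an integer system $Ax=b$ in at most $vq^4$ variables, such that:

1. if the graph has a $k$-clique, then there is a $0/1$ solution with $v$ non-zero entries;
2. otherwise, w.h.p. every non-negative solution has more than $\sqrt q$ non-zero entries.

The running time is polynomial in $q$, with an exponent independent of $k$.

*Proof.* Let $d=4k^3$, and draw $\varphi_1,\dots,\varphi_d:[q]^2\to[q]$ as in Lemma 2.2. The intended solution reads the vertices $y_1,\dots,y_k$ of a clique and maintains the hash values $h_0=1$ and $h_j=\varphi_{r_j}(h_{j-1},y_j)$, for every choice of seeds $r_j\in[d]$.

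For each pair $e=(a,a')$ with $1\le a<a'\le k$, each $j\in[k]$, and each $r\in[d]^{j-1}$, the variables describe a probability distribution $D_{e,r}$. It is a distribution on the quadruples $(h,y,y',y'')\in[q]^4$ such that $y'y''$ is an edge, $y=y'$ if $j=a$, and $y=y''$ if $j=a'$. Let $v$ be the number of these distributions. The equations state that each has total mass $1$, and that:

- **(E1)** the law $D_r$ of $(h,y)$ under $D_{e,r}$ does not depend on $e$;
- **(E2)** for $j<k$ and $\rho\in[d]$, the law of $(\varphi_\rho(h,y),y',y'')$ under $D_{e,r}$ equals the law of $(h,y',y'')$ under $D_{e,(r,\rho)}$.

Given a clique, the point masses at $(h_{j-1},y_j,y_a,y_{a'})$ form a solution.

Conversely, assume (1), and take a non-negative solution with at most $\sqrt q$ non-zero entries. We show that there is a clique.

For given $r$ and $\rho$, decode each value of $\varphi_\rho$ as a preimage of largest $D_r$-mass. Let $S_\theta=\{u:D_r(u)>\theta\}$. The probability that a sample from $D_r$ is not recovered from its hash is

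$$1-\sum_h\max_{u\in\varphi_\rho^{-1}(h)}D_r(u)=\int_0^1\bigl(|S_\theta|-|\varphi_\rho(S_\theta)|\bigr)\,d\theta.$$

We have $|S_\theta|\le\sqrt q$ and $\int_0^1|S_\theta|\,d\theta=1$. By (1), the failure probability is at most $8/d$ for some $\rho$. Choose $r_1,\dots,r_k$ successively in this way. Applying the $k$ decoders in reverse order defines a map $Y:[q]\to[q]^k$.

Fix $e=(a,a')$. By (E2), successive conditional sampling glues the distributions $D_{e,(r_1,\dots,r_{j-1})}$, for $j\in[k]$, into a joint law of

$$(y',y'',h_0,y_1,h_1,\dots,y_k,h_k),\qquad h_j=\varphi_{r_j}(h_{j-1},y_j).$$

Under this law, $y_a$ and $y_{a'}$ are always adjacent. Moreover, $Y(h_k)=(y_1,\dots,y_k)$ except with probability at most $8k/d$.

By (E1), neither $Y$ nor the law of $h_k$ depends on $e$. Hence, the probability that some two entries of $Y(h_k)$ are not adjacent is at most $\binom k2\cdot 8k/d<1$. So some value of $Y$ is a clique. ∎

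Next, we remove the equations. Each test includes a combination of the equations at its own scale, so that a violation of the equations cannot be offset in many tests at once.

**Lemma 4.4.** Let $Ax=b$ be an integer system in $n\le M$ variables. Let $v\ge1$ and $K=\lceil6v\ln M\rceil$. In randomized time polynomial in $M$, $K$, and the size of the system, we can construct $M$ tests on $[0,1]^{1+n}$, with no equations, such that w.h.p.:

1. the test system is rich if $Ax=b$ has a $0/1$ solution with at most $v$ non-zero entries;
2. it is $3K$-poor if $Ax=b$ has no non-negative solution with fewer than $K$ non-zero entries.

*Proof.* Let $S_1,\dots,S_M\subseteq[n]$ contain each element independently with probability $1/(2v)$. The probability that some $K$ of these sets all avoid some $K$ elements is at most $M^{2K}e^{-K^2/(2v)}\le M^{-K}$. Thus, w.h.p.:

**(P1)** any $K$ of the sets cover all but fewer than $K$ elements of $[n]$.

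Let $\Gamma$ be a matrix with $K$ rows and independent uniform entries from $[KM^{K+1}]$. There are at most $M^K$ spaces spanned by $b$ and fewer than $K$ columns of $A$. Each has dimension at most $K$. By the Schwartz–Zippel lemma applied to a minor, $\Gamma$ fails to be injective on a given one with probability at most $M^{-K-1}$. Thus, w.h.p.:

**(P2)** if $x$ has fewer than $K$ non-zero entries and $\Gamma(Ax-b)=0$, then $Ax=b$.

Write $\rho=\Gamma(Ax-b)=(\rho_0,\dots,\rho_{K-1})$, and define $F_x(i)=\sum_j\rho_j\,i^j$ and $\Delta=K(M+1)^K$. For $i\in[M]$ we have $|F_x(i)|\le\Delta\|\rho\|_\infty$. By Lagrange interpolation, $\|\rho\|_\infty\le\Delta\max_{i\in I}|F_x(i)|$ for every $I\subseteq[M]$ of size $K$. Hence, with fewer than $K$ exceptions $i\in[M]$,

$$\|\rho\|_\infty/\Delta\le|F_x(i)|\le\Delta\|\rho\|_\infty.\tag{3}$$

The tests are

$$\ell_i(z,x)=s_i+\gamma^iF_x(i),\qquad\text{where } s_i=z+\frac1n\sum_{j\in S_i}x_j.$$

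Here, $0<\gamma\le1/(4n\Delta^2)$ has polynomial bit length, and is small enough that the gradient of each $x\mapsto\gamma F_x(i)$ has $1$-norm at most $1$. The first claim follows from Remark 2.5.

For the second claim, suppose that $3K$ tests vanish at a point $(z,x)$ of the cube.

*Case $\rho=0$.* Then $s_i=0$ for these tests. By (P1), $x$ has fewer than $K$ non-zero entries. By (P2), it solves $Ax=b$, which contradicts the hypothesis.

*Case $\rho\ne0$.* Choose vanishing tests $i_1<\dots<i_{2K}$ which satisfy (3). For these, $s_i=\gamma^i|F_x(i)|>0$. Thus, for any two of them with $i<i'$,

$$s_{i'}\le\gamma\Delta^2s_i\le\frac{s_i}{4n}.\tag{4}$$

Let $i$ be one of $i_1,\dots,i_K$. Then $z\le s_{i_{2K}}\le s_i/4$, so some $j(i)\in S_i$ satisfies $x_{j(i)}\ge3s_i/4$. By (4), $j(i)$ does not belong to $S_{i'}$ for any later chosen $i'$. Hence, $j(i_1),\dots,j(i_K)$ are distinct, and they are all avoided by $S_{i_{K+1}},\dots,S_{i_{2K}}$. This contradicts (P1). ∎

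**Theorem 4.5 (Polynomial-time threshold).** Assume (H2), which follows from ETH. No polynomial-time estimator over the unit cube has ratio $o(m/\log m)$. For general position ReLU networks, the optimal ratio is $\Theta(m/\log m)$.

*Proof.* Suppose that such an estimator exists, and fix $k$. Given a graph on $[q]$, apply Lemma 4.3, then Lemma 4.4 with $M=q^5$, and then Lemma 2.4. For large $q$ we have $vq^4\le M$ and $K\le\sqrt q$.

W.h.p., we obtain $L\ge c_1m/2$ if the graph has a $k$-clique, and $L\le c_2(3K+1)=O_k(\log m)$ otherwise. For large $q$, the estimator distinguishes these two cases. The total running time is $O_k(q^c)$ with $c$ independent of $k$, which contradicts (H2).

For ReLU, the networks constructed are in general position w.h.p., and the upper bound is given by Remark 3.4. ∎

## 5 Global Robustness Analysis

Over $\mathbb R^n$, the variables may be negative, and cancellation invalidates the proofs of Lemmas 4.1 and 4.3. Instead, we construct a hierarchy in which the support of every real solution grows by a constant factor at each level.

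**Lemma 5.1.** Given a Subset Sum instance and an integer $G\ge 1$, we can construct, in randomized time polynomial in $\nu$ and $G$, an integer $v$ and a linear system whose variables are partitioned into blocks, such that:

1. for a positive instance, there is a $0/1$ solution with $v$ non-zero blocks;
2. for a negative instance, w.h.p. every real solution has at least $Gv$ non-zero blocks.

*Proof.* **The base case.** Let $\mathcal V$ be the space of symmetric matrices $Y$, with columns $Y_0,\dots,Y_\nu$, which satisfy $Y_{ii}=Y_{0i}$ for all $i$ and $\sum_{i\ge1}\tau_iY_{0i}=\tau Y_{00}$. For $\alpha\in\{0,1\}^\nu$ and $c\in\{0,\dots,\nu\}$, define

$$\mathcal V(\alpha,c)=\Bigl\{Y\in\mathcal V:\sum_{i\ge1}\alpha_iY_i=cY_0\Bigr\}.$$

We say that $Y$ *passes* $\alpha$ if $Y\in\mathcal V(\alpha,c)$ for some $c$. A solution $\omega\in\{0,1\}^\nu$ of the instance gives the matrix $Y^*=(1,\omega)(1,\omega)^\top$, which lies in $\mathcal V(\alpha,\alpha\cdot\omega)$ for every $\alpha$.

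Draw $n_0=18\nu$ uniformly random vectors $\alpha$. By Hoeffding's inequality, with probability at least $1-2^\nu e^{-\nu}$, each non-zero vector of $\mathbb F_2^\nu$ is orthogonal to at most $2/3$ of them. Then any collection of more than $2/3$ of them spans $\mathbb F_2^\nu$, and hence spans $\mathbb R^\nu$.

Consider a negative instance. A matrix $\pm ww^\top\in\mathcal V$ with $w\ne0$ would satisfy $w_i^2=w_0w_i$, so that $w_0\ne0$ and $(w_i/w_0)_{i\ge1}$ would be a solution. Thus, every non-zero $Y\in\mathcal V$ has rank at least $2$. Some linear functional $\psi$ therefore vanishes on $Y_0$ but not on all the columns. Every $\alpha$ passed by $Y$ is orthogonal to $(\psi(Y_i))_{i\ge1}\ne0$. We conclude:

**(P3)** every non-zero $Y\in\mathcal V$ passes at most $2/3$ of the chosen vectors.

**The construction.** We use expanders of the following kind. For a constant $D$ and every number of vertices, one can construct in polynomial time a $D$-regular multigraph with second eigenvalue at most $D/2$. (Take a power of the graphs in [11, Section 2].) We view such a graph as having $D$ arcs out of, and into, each vertex. By the eigenvalue bound, if a vertex set has density $\theta\le2/3$, then at least a fraction $\theta(1-\theta)\ge\theta/3$ of the arcs have exactly one end in it.

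Let $d=1000$, and let $J$ be the least integer with $1.03^J\ge2G$. Level $0$ has $n_0$ nodes. For $j<J$, we place an expander on the nodes of level $j$. The nodes of level $j+1$ are the pairs $(e,r)$, where $e$ is an arc of this expander and $r\in[d]$. Thus, level $j$ has $n_j=n_0(dD)^j$ nodes. On each level, we assign the chosen vectors evenly to the nodes, and write $\alpha_s$ for the vector of node $s$.

Let $v$ be the total number of nodes and arcs. Then $v\le2n_J$, which is polynomial in $\nu$ and $G$. Put $q=(Gv)^2$ and $\Sigma=[q]\times\{0,\dots,\nu\}$. As $|\Sigma^2|\le q^3$, we may draw $\varphi_1,\dots,\varphi_d:\Sigma^2\to[q]$ as in Lemma 2.2.

Each block of variables is a $(\nu+1)\times(\nu+1)$ matrix. A node $s$ has blocks $Y_s(\kappa)$ for $\kappa\in\Sigma$, and an arc $e$ has blocks $Y_e(\kappa,\kappa')$ for $(\kappa,\kappa')\in\Sigma^2$. The equations are as follows:

- $Y_s(h,c)\in\mathcal V(\alpha_s,c)$ for every node $s$ and every $(h,c)\in\Sigma$.
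- For $s$ on level $0$, the $(0,0)$ entry of $\sum_\kappa Y_s(\kappa)$ is $1$.
- For $e=(s,s')$, we have $\sum_{\kappa'}Y_e(\kappa,\kappa')=Y_s(\kappa)$ and $\sum_\kappa Y_e(\kappa,\kappa')=Y_{s'}(\kappa')$.
- For $s=(e,r)$ and $h\in[q]$, we have $\sum_cY_s(h,c)=\sum_{\varphi_r(\kappa,\kappa')=h}Y_e(\kappa,\kappa')$.

For a positive instance, we proceed level by level, starting with $h=1$ and always taking $c=\alpha_s\cdot\omega$. This gives a solution in which each node and each arc has one non-zero block, equal to $Y^*$.

**Growth of the support.** Assume (1) and (P3), and suppose that a solution has fewer than $Gv=\sqrt q$ non-zero blocks. Let $R_s$ be the multiset of non-zero blocks of node $s$, and let $A_j$ be the average of $|R_s|$ over level $j$. We have $A_0\ge1$.

For an arc $e=(s,s')$, the $f_e$ non-zero blocks form the edges of a bipartite graph on two copies of $\Sigma$. These edges cover at least $|R_s|+|R_{s'}|$ vertices. A component with a single edge gives a common element of $R_s$ and $R_{s'}$. A component with $f\ge2$ edges has at most $3f/2$ vertices. Therefore,

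$$|R_s|+|R_{s'}|\le\tfrac32f_e+\tfrac12|R_s\cap R_{s'}|,$$

which is equivalent to

$$f_e\ge\tfrac12\bigl(|R_s|+|R_{s'}|\bigr)+\tfrac16|R_s\mathbin{\triangle}R_{s'}|.\tag{5}$$

For $Y\ne0$ and $i\ge1$, consider the set of nodes $s$ of level $j$ such that $Y$ occurs at least $i$ times in $R_s$. By (P3), each such set has density at most $2/3$. The densities sum to $A_j$, and $|R_s\mathbin{\triangle}R_{s'}|$ is the number of these sets which contain exactly one of $s$ and $s'$. By expansion, its average over the arcs is at least $A_j/3$. By (5), the average of $f_e$ is at least $\frac{19}{18}A_j$.

Let $S\subseteq\Sigma^2$ be the support of $Y_e$. At least $|S|-2(|S|-|\varphi_r(S)|)$ of its elements collide with no other element of $S$ under $\varphi_r$. Each of these forces a separate non-zero block at the node $(e,r)$. By (1),

$$A_{j+1}\ge\Bigl(1-\frac{16}d\Bigr)\frac{19}{18}A_j\ge1.03\,A_j.$$

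Hence, level $J$ has at least $2Gn_J\ge Gv$ non-zero blocks, which is a contradiction. ∎

**Theorem 5.2 (Global Lipschitz constant).** Assume ETH. There is a constant $C$ such that no polynomial-time estimator of the global Lipschitz constant has ratio $m/(\log m)^C$. This holds even for input dimension at most $(\log m)^C$ and, for ReLU, even for general position networks.

*Proof.* Given a Subset Sum instance, let $M=2^{\lceil\sqrt\nu\rceil}$, and apply Lemma 5.1 with $G=\lceil6\ln M\rceil$. The number of variables is $n=\nu^{O(1)}=(\log M)^{O(1)}$.

We take $\Omega=\mathbb R^{1+n}$ with no equations, and generate the tests independently. For test $i$, select each block with probability $1/(2v)$. Let $\mathcal F_i$ be the list of affine functions consisting of the residuals of all the equations of Lemma 5.1, and all the variables in the selected blocks. Define

$$\ell_i(z,x)=z+\gamma\sum_{f\in\mathcal F_i}\zeta_{i,f}\,f(x),$$

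where the $\zeta_{i,f}$ are independent and uniform in $[M^3]$. The number $\gamma>0$ is fixed in advance so that the norm condition of Definition 2.3 holds. For a positive instance, the system is rich w.h.p. by Remark 2.5.

Consider a negative instance and a fixed point $(z,x)$. All the functions of $\mathcal F_i$ vanish at $x$ with probability at most $e^{-G/2}\le M^{-3}$. If one of them does not vanish, then $\ell_i(z,x)=0$ with probability at most $M^{-3}$. Thus, each test vanishes at the point with probability at most $2M^{-3}$.

Suppose that more than $2n+2$ tests have a common zero. Their common zero set is defined by a subset $I$ of at most $n+1$ of them. Its point of least norm depends only on the tests in $I$, and at least $n+2$ other tests vanish there. By independence and a union bound, this has probability at most

$$(M+1)^{n+1}\bigl(M\cdot2M^{-3}\bigr)^{n+2}=o(1).$$

Hence, the system is $(2n+2)$-poor w.h.p.

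Lemma 2.4 now gives a gap of $\Omega(m/n)$ between positive and negative instances, which exceeds $m/(\log m)^C$ for a suitable constant $C$. The network has size $2^{O(\sqrt\nu)}$. A polynomial-time estimator with this ratio would therefore contradict (H1). ∎

## 6 Concluding remarks

The division of Lipschitz estimators into scalable and validated ones in [25] reflects a precise trade-off, which appears already with one hidden layer. For general position ReLU networks over polytopes, improving the naive ratio by a factor $t$ costs time $2^{\Theta(t)}$. Allowing a probability of error does not avoid the lower bounds, and neither does a smooth activation.

The lower bounds are worst-case statements, and the parameters of the hard networks have polynomially many bits. They do not rule out better estimates on trained networks or on networks of low precision.

Three questions remain open:

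1. Does the full trade-off of Theorem 4.2 hold over cubes and over $\mathbb R^n$? For cubes we have determined only the polynomial-time threshold, and for $\mathbb R^n$ the power of the logarithm is undetermined.
2. Can a validated method match the randomized one? The two parts of Theorem 3.3 differ by a factor $\log(2m/t)$ in the exponent.
3. Does the upper bound extend to differentiable networks, and to ReLU networks which are not in general position?
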